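# Lower bounds on the number of moments that characterize a Batch Markov modulated Poisson process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Batch Markov modulated Poisson process with $m\ge2$ states and maximum batch size $K$ has $m(m+K-1)$ parameters. Yera, Lillo and Ramírez-Cobo proposed a characterization by that many moments for $m=2$ and left the case $m\ge3$ open. For $K\ge2$ their list fails when the two states have equal event rates, and we determine how far it can be repaired. Call a process regular if all its rates are positive and no two states have the same vector of batch rates. Let $N(m,K)$ be the least number of moments that suffices on each compact set of regular processes. We prove that $N(m,K)$ equals the number of parameters if and only if $K=1$ or $(m,K)\in\{(2,3),(2,7)\}$. For two states, an explicit list of $3K+1$ moments always determines the law. Its length is optimal when $K$ is a power of two, and $N(2,K)\ge 3K-6\log_2K$ for all $K$. For $K\le9$ and for $K\ge32$, $N(2,K)$ equals $K+2$ plus the immersion dimension of the punctured real projective $K$-space. Finally, $N(m,2)=m^2+2m-\alpha(m)$, where $\alpha(m)$ is the number of ones in the binary expansion of $m$. The lower bounds hold for arbitrary continuous descriptors.

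***Keywords:*** Batch Markov modulated Poisson process (BMMPP), Identifiability, Moments matching method, label switching, immersions of projective spaces.

## 1. Introduction

This work asks how many moments must be matched in order to fit a Batch Markov modulated Poisson process (BMMPP). The BMMPP belongs to the family of Batch Markovian arrival processes of Neuts (1979) and Lucantoni (1991). A hidden Markov process on $m$ states controls both the rate of the events and the distribution of their sizes in $\{1,\dots,K\}$. The resulting model, written $BMMPP_m(K)$, has $d=m(m+K-1)$ parameters. The observations are the inter-event times $T_n$ and the batch sizes $B_n$.

Identifiability of the BMMPP from the law of these observations was established by Yera et al. (2019a). A moments matching method needs more, namely a finite list of moments that determines the law. Bodrog et al. (2008) give four such moments for two-state Markovian arrival processes without batches. Telek and Horváth (2007) give $m^2$ for $m$ states, under a non-redundancy condition. For batches, Yera et al. (2019b, Theorems 1 and 2) state that $2(K+1)$ moments characterize the $BMMPP_2(K)$, and they leave the extension to $m\ge3$ open.

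In each of these results the list has as many moments as the model has free parameters. However, the proof of Yera et al. (2019b) divides by the difference between the event rates of the two states. Their list cannot separate processes whose states differ only in the batch distribution, although such processes are identifiable (Remark 1). One might hope to repair this by choosing other moments. We show that this is almost never possible.

Let $N(m,K)$ be the least number of moments that suffices on each compact set of *regular* processes, those with positive rates and pairwise distinct vectors of batch rates. Three results are obtained. First, $N(m,K)=d$ only when $K=1$, or when $m=2$ and $K\in\{3,7\}$ (Theorem 3). Thus no characterization of all regular processes by $d$ moments exists for any $m\ge3$ and $K\ge2$. Second, the correct count for two states is $3K-O(\log K)$. We give an explicit list of $3K+1$ moments (Theorem 1), and lower bounds that are attained when $K\le9$, when $K$ is a power of two, and when $K\ge32$ (Theorem 2). Third, when $K=2$ exactly $m-\alpha(m)$ additional moments are needed, where $\alpha(m)$ is the binary digit sum of $m$ (Theorem 4).

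Several ideas come from earlier work. Identifiability of latent variable models is often studied outside an exceptional set, as in Allman et al. (2009) and Critch (2013); the latter also writes the exchange of two hidden states as a change of sign. The use of topology to count the measurements needed without an exceptional set is taken from Heinosaari et al. (2013), who treat quantum tomography. Theorem 1 adapts Hopf's (1940) use of polynomial multiplication. The topological tools are classical and are stated where they are used. We know of no earlier lower bound for the BMMPP beyond the number of parameters.

Section 2 describes the process, its moments and its parameter space. Section 3 contains the main results, first for two states and then for any number of states. Section 4 discusses what they imply for fitting, and Section 5 lists the cases that remain open.

## 2. Description of the stationary $BMMPP_m(K)$

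Throughout, $m\ge2$ and $K\ge1$. Let $Q=(q_{ij})$ be an irreducible generator on $\{1,\dots,m\}$ with stationary vector $\pi$. In state $i$, batches of size $k$ occur at rate $\lambda_{ik}\ge0$. Put
$$D_k=\operatorname{diag}(\lambda_{1k},\dots,\lambda_{mk}),\qquad D=\sum_{k=1}^KD_k,\qquad D_0=Q-D,$$
and assume $D\neq0$. The diagonal entries of $D$ are the *event rates*. Let $e$ be the column vector of ones, $\lambda^\star=\pi De$ and $\phi=\pi D/\lambda^\star$. In the stationary version, $(T_1,B_1,\dots,T_n,B_n)$ has density
$$\phi\,\exp(D_0t_1)D_{b_1}\cdots \exp(D_0t_n)D_{b_n}\,e. \tag{1}$$

### 2.1. Moments of the inter-event times and batch sizes

A *moment* is the expectation of a fixed polynomial in finitely many of the $T_n$ and $B_n$. Write $M=(-D_0)^{-1}$ and $D_j^*=\sum_{k=1}^Kk^jD_k$. Integrating (1) gives
$$E\Big[\prod_{i=1}^n\frac{T_i^{a_i}B_i^{j_i}}{a_i!}\Big]=\phi\,\big(M^{a_1+1}D^*_{j_1}\big)\cdots\big(M^{a_n+1}D^*_{j_n}\big)\,e. \tag{2}$$
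We call the matrices
$$P=MD,\qquad A_0=M,\qquad A_j=MD_j^*\quad(1\le j\le K-1)$$
the *letters*. Here $P$ is stochastic and $\phi P=\phi$. The letters determine the rate matrices, because
$$D_0=-A_0^{-1},\qquad D_0^*=A_0^{-1}P,\qquad D_j^*=A_0^{-1}A_j\quad(1\le j\le K-1), \tag{3}$$
and inverting a Vandermonde matrix expresses $D_1,\dots,D_K$ as fixed linear combinations of $D_0^*,\dots,D_{K-1}^*$.

For a noncommutative polynomial $p$ in the letters, put $[p]=\phi\,p\,e$.

**Lemma 1.** *If $p$ has degree at most $n$, then $[p]$ is a moment of the first $n$ events.*

*Proof.* It suffices to treat a word. If it ends in $A_0$, append $P$; this changes nothing, since $Pe=e$. The word now splits into at most $n$ blocks $A_0^aP$ or $A_0^aA_j$ with $j\ge1$, and (2) applies. ∎

**Remark 1.** The list of Yera et al. (2019b) is equivalent to
$$E[T_1],\ E[T_1^2],\ E[T_1^3],\ E[T_1T_2],\qquad E[\mathbf 1_{B_1=k}],\ E[T_1\mathbf 1_{B_1=k}]\quad(1\le k<K).$$
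Take $m=2$, $D=I$ and $q_{12}=q_{21}=q$. The $T_n$ are then independent standard exponential variables, and $M=P$. By (2), both moments with index $k$ equal $(\lambda_{1k}+\lambda_{2k})/2$. So for $K\ge2$ the list detects neither $q$ nor the difference between the two batch distributions.

For example, let $K=2$, $D_1=\operatorname{diag}(a,1-a)$ and $D_2=I-D_1$. The six moments do not depend on $(a,q)$. Yet the first-lag autocorrelation of the batch sizes is $(1-2a)^2/(1+2q)$, which takes every value in $(0,1)$.

### 2.2. The space of regular processes

A process is *regular* if all $q_{ij}$ with $i\ne j$ and all $\lambda_{ik}$ are positive, and the vectors
$$x_i=(\log\lambda_{i1},\dots,\log\lambda_{iK}),\qquad i=1,\dots,m,$$
are pairwise distinct. Equal event rates are allowed. In the coordinates $x_i$ and $\log q_{ij}$, the regular processes form the open set
$$\Theta=\operatorname{Conf}_m(\mathbb R^K)\times\mathbb R^{m(m-1)}\subset\mathbb R^d,$$
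where $\operatorname{Conf}_m$ denotes the set of $m$-tuples of distinct points. Relabelling the states permutes the coordinates and acts freely on $\Theta$. Hence $\mathcal M=\Theta/S_m$ is a smooth $d$-dimensional manifold, and moments are smooth functions on it.

We define $N(m,K)$ as the least $N$ such that, for every compact $C\subset\mathcal M$, some list of $N$ moments is injective on $C$. The list may depend on $C$, which makes lower bounds stronger.

The next lemma gives identifiability in the form needed here. Its proof is a minimal realization argument in the spirit of Telek and Horváth (2007).

**Lemma 2.** *The moments $[p]$ separate the points of $\mathcal M$. No nonzero tangent vector is annihilated by all their differentials.*

*Proof.* Fix a regular process. The matrix $P$ is invertible and has positive entries. The matrices $P^{-1}A_0=D^{-1}$ and $P^{-1}A_j=D^{-1}D_j^*$ are diagonal, and their $i$-th diagonal entries determine $x_i$. So some linear combination $G$ of them has distinct diagonal entries.

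Since $P^{-1}$ is a polynomial in $P$, the algebra generated by the letters contains $G$, and hence every diagonal matrix. As it also contains the positive matrix $P$, it is the full matrix algebra. Choose polynomials $p_i,p_i'$ such that the matrix $U$ with rows $\phi p_i$ and the matrix $V$ with columns $p_i'e$ are invertible $m\times m$ matrices.

Keep these polynomials and the coefficients of $G$ fixed, and let the process vary. For every letter $A$, the entries of $UV$, $UAV$ and $Ue$ are moments $[p]$. Wherever $UV$ is invertible they determine
$$V^{-1}AV=(UV)^{-1}UAV,\qquad V^{-1}e=(UV)^{-1}Ue,$$
and hence $V^{-1}GV$. If this last matrix has simple eigenvalues, applying its spectral projections to $V^{-1}e$ yields the columns of $V^{-1}$, up to order. This recovers the letters, and by (3) the process, up to relabelling.

The procedure applies to every regular process with the same moments as the given one, which proves the first claim. Each step is smooth near the given values of the moments. The moment map therefore has a smooth local left inverse, which proves the second claim. ∎

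**Lemma 3.** *If $\mathcal M$ embeds smoothly in $\mathbb R^N$, then $N(m,K)\le N$.*

*Proof.* Give $C^1(\mathcal M)$ the topology of locally uniform convergence of functions and first derivatives. Let $\mathcal A$ be the closure of the vector space of moments $[p]$. For $n\ge1$,
$$[pP^np']-[p][p']=\phi\,p\,(P-e\phi)^np'e.$$
The matrix $P-e\phi$ has spectral radius less than one. Near any point, some fixed power of it therefore has norm at most $1/2$, and so the right-hand side tends to zero in $C^1(\mathcal M)$. Thus $\mathcal A$ is a closed algebra containing the constants.

By Nachbin (1949), such an algebra is all of $C^1(\mathcal M)$ if it has the two properties in Lemma 2. The coordinates of an embedding can therefore be approximated by moments. Finally, a map that is sufficiently $C^1$-close to an embedding on a compact neighbourhood of $C$ is injective on $C$, and has injective differential there. ∎

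In particular, $N(m,K)$ is finite by Whitney's embedding theorem.

## 3. Moments characterization

### 3.1. A list of $3K+1$ moments for the $BMMPP_2(K)$

Put $L=I-P$. With $i$ and $j$ ranging over $\{0,\dots,K-1\}$, define
$$
\begin{aligned}
h_j&=[A_j],\qquad\qquad \sigma=\sum_j[A_jLA_j],\\
\nu_n&=\sum_{i+j=n}[A_iL^2A_j]+\sum_j[A_{n-K}LA_jLA_j],\qquad 0\le n\le 2K-1,
\end{aligned}\tag{4}
$$
where the last sum is omitted when $n<K$. By Lemma 1, these are $3K+1$ moments of at most five consecutive events.

**Theorem 1.** *Two stationary $BMMPP_2(K)$s with the same moments (4) have the same law. Neither process is assumed to be regular.*

*Proof.* Define
$$\langle f,f'\rangle=f^{\mathsf T}\operatorname{diag}(\pi)(-D_0)f'/\lambda^\star .$$
This form is symmetric because $\pi_1q_{12}=\pi_2q_{21}$. It is positive definite because
$$\lambda^\star\langle f,f\rangle=\pi_1q_{12}(f_1-f_2)^2+\sum_i\pi_iD_{ii}f_i^2 .$$
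Moreover $\langle e,f\rangle=\phi f$, so $e$ is a unit vector. Complete it to an orthonormal basis $(e,z)$. In this basis $\phi=(1,0)$, and $[p]$ is the upper left entry of $p$.

Write the entrywise square of $z$ as $\gamma e+\kappa z$. For a diagonal matrix $G$ we have $\langle f,MGf'\rangle=\sum_i\pi_iG_{ii}f_if_i'/\lambda^\star$. Hence $MG$ is self-adjoint, and
$$\langle z,MGz\rangle=\gamma\langle e,MGe\rangle+\kappa\langle e,MGz\rangle .$$
Together with $Pe=e$, this shows that in the basis $(e,z)$
$$A_j=\begin{pmatrix}h_j&v_j\\ v_j&\gamma h_j+\kappa v_j\end{pmatrix},\qquad P=\begin{pmatrix}1&0\\0&\gamma\end{pmatrix}\tag{5}$$
for some $v\in\mathbb R^K$. Here $\gamma\ne1$, since $L=-MQ\neq0$. Replacing $z$ by $-z$ changes the signs of $v$ and $\kappa$.

Put $u=(1-\gamma)v$. From (5),
$$\sigma=(1-\gamma)|v|^2,\qquad [A_iL^2A_j]=u_iu_j,\qquad \sum_j[A_iLA_jLA_j]=s\,u_i,$$
where $s=\gamma\,u\cdot h+\kappa\sigma$. Let $u(x)=\sum_ju_jx^j$ and $R(x)=u(x)+\frac s2x^K$. Then
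$$\sum_n\nu_nx^n=u(x)^2+s\,x^Ku(x)=R(x)^2-\tfrac14s^2x^{2K}. \tag{6}$$

Consider a second process, marked by tildes, with the same moments (4).

If $\sigma=0$, then $v=\tilde v=0$. By (3) and (5), $e$ is an eigenvector of all rate matrices of both processes, with eigenvalues determined by $h$. The densities (1) therefore agree.

If $\sigma\neq0$, then $u\ne0$. By (6), $(R-\tilde R)(R+\tilde R)$ is a scalar multiple of $x^{2K}$. Suppose that it is nonzero. Both factors have degree at most $K$, so both are scalar multiples of $x^K$. So is their sum $2R$, contradicting $u\ne0$. Hence $\tilde R=\pm R$, and we choose the sign of $\tilde z$ so that $\tilde u=u$ and $\tilde s=s$. Now
$$1-\gamma=\frac{|u|^2}{\sigma},\qquad v=\frac{u}{1-\gamma},\qquad \kappa=\frac{s-\gamma\,u\cdot h}{\sigma},$$
so the two processes have the same matrices (5). By (3), the densities (1) agree. ∎

### 3.2. Necessary conditions for a characterization

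We write $\varepsilon^n$ for the trivial vector bundle of rank $n$, and $\xi$ for the tautological line bundle over a projective space or projective bundle. For a vector bundle $\tau$, its sphere bundle is $S(\tau)$, its total Stiefel–Whitney class is $w(\tau)$, and $\bar w(\tau)=w(\tau)^{-1}$.

Two standard facts about bundles over an $n$-dimensional complex will be used. Every bundle has a stable inverse of rank at most $n$. Stably isomorphic bundles of equal rank greater than $n$ are isomorphic. We also need the following theorems.

**(T1)** (Haefliger and Hirsch, 1962.) Let $\tau$ have rank $r$ over a finite complex of dimension less than $2c$. If some continuous map $S(\tau)\to S^{r+c-1}$ is odd on every fibre, then $\tau$ is a subbundle of $\varepsilon^{r+c}$.

**(T2)** (Adams, 1962, 1965.) Let $a_K=2^\varphi$, where $\varphi$ counts the integers $0<i<K$ congruent to $0,1,2$ or $4$ modulo $8$. Over $\mathbb{RP}^{K-1}$, three conditions are equivalent: $n\xi$ is stably trivial; $S(n\xi)$ is stably fibre homotopy trivial; $a_K$ divides $n$.

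The values $a_1,\dots,a_9$ are $1,2,4,4,8,8,8,8,16$, and $a_K>K+3$ for $K\ge9$.

**(T3)** (Hirsch, 1959, 1961.) A connected noncompact manifold immerses in $\mathbb R^n$ if and only if its tangent bundle is a subbundle of $\varepsilon^n$.

**(T4)** (Davis, 1984.) For $\ell\ge1$, $\mathbb{RP}^{2(\ell+\alpha(\ell)-1)}$ does not immerse in $\mathbb R^{4\ell-2\alpha(\ell)}$.

The next lemma is a local form of the classical obstructions to continuous embeddings; see Crabb (2025) for an account of part (a).

**Lemma 4.** *Let $Y$ be a finite complex, $f:Y\to\mathcal M$ a continuous map and $\tau=f^*T\mathcal M$. Suppose that a continuous map $F:\mathcal M\to\mathbb R^{d+c}$ is injective on a neighbourhood of $f(Y)$. Then:*

*(a) $c\ge0$, and $\bar w_j(\tau)=0$ for $j>c$;*

*(b) if $\dim Y<2c$, then $\tau$ is a subbundle of $\varepsilon^{d+c}$;*

*(c) if $c=0$, then $S(\tau)$ is fibre homotopy trivial.*

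*Such an $F$ exists whenever $d+c\ge N(m,K)$.*

*Proof.* Use the flat metric that $\mathcal M$ inherits from $\Theta$. For small $\delta>0$ and each unit vector $v\in\tau_y$, the vector
$$F(\exp_{f(y)}(\delta v))-F(\exp_{f(y)}(-\delta v)) \tag{7}$$
is nonzero. Normalizing it gives a map $S(\tau)\to S^{d+c-1}$ that is odd on fibres. Part (b) follows from (T1).

The induced map from the projective bundle of $\tau$ to $\mathbb{RP}^{d+c-1}$ shows that $t=w_1(\xi)$ satisfies $t^{d+c}=0$. The mod 2 cohomology of this projective bundle is free over that of $Y$ on $1,t,\dots,t^{d-1}$, with the relation $\sum_iw_i(\tau)t^{d-i}=0$. Hence $c\ge0$. By induction on $j$, the coefficient of $t^{d-1}$ in $t^{d-1+j}$ is $\bar w_j(\tau)$. This proves (a).

If $c=0$, the map $v\mapsto F(\exp_{f(y)}(\delta v))-F(f(y))$ is a continuous injection of the unit ball of $\tau_y$ into $\mathbb R^d$, and it sends $0$ to $0$. By invariance of domain, its normalization on the unit sphere has degree $\pm1$. We obtain a fibrewise map $S(\tau)\to Y\times S^{d-1}$ that is a homotopy equivalence on each fibre. By Dold (1963), it is a fibre homotopy equivalence.

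For the last claim, apply the definition of $N(m,K)$ to a compact neighbourhood of $f(Y)$, and add constant coordinates if necessary. ∎

We first apply Lemma 4 to a family in which two states revolve around each other.

**Lemma 5.** *There is a map $f:\mathbb{RP}^{K-1}\to\mathcal M$ such that $f^*T\mathcal M$ is the sum of $(K+2m-3)\xi$ and a trivial bundle.*

*Proof.* For $u\in S^{K-1}$ put $x_1=u$ and $x_2=-u$. Fix the other $x_i$ at distinct points outside the unit ball, and let all $q_{ij}=1$ for $i\ne j$. Replacing $u$ by $-u$ exchanges states 1 and 2, so this defines $f$. Moreover
$$f^*T\mathcal M=(S^{K-1}\times\mathbb R^d)/\mathbb Z_2,$$
where the generator acts on $\mathbb R^d$ by that exchange. It swaps $K$ pairs of batch rates, the pair $q_{12},q_{21}$, and $2(m-2)$ pairs of rates into or out of the other states. Each swapped pair contributes $\xi\oplus\varepsilon^1$, and each fixed coordinate contributes $\varepsilon^1$. ∎

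### 3.3. The least number of moments for two states

Let $\iota(K)$ be the least $n$ such that $\mathbb{RP}^K$ minus a point immerses in $\mathbb R^n$. Let $K^+$ be the least power of two greater than $K$.

**Theorem 2.**

*(a) For every $K$,*
$$K+1+K^+\le N(2,K)\le K+2+\iota(K)\le 3K+1 .$$

*(b) If $K\le9$ or $K$ is a power of two, the first two inequalities are equalities. In particular, $N(2,K)=3K+1$ when $K$ is a power of two.*

*(c) If $K\ge32$, then $N(2,K)=K+2+\iota(K)$.*

*(d) For every $K$, $N(2,K)\ge3K-6\log_2K$.*

*Proof.* Put $c=N(2,K)-(2K+2)$. Let $\psi$ be a bundle of least rank $g$ over $\mathbb{RP}^{K-1}$ such that $(K+1)\xi\oplus\psi$ is stably trivial. Then $g\le K-1$. The punctured $\mathbb{RP}^K$ deformation retracts onto $\mathbb{RP}^{K-1}$, and its tangent bundle has rank $K$ and is stably $(K+1)\xi$. By (T3),
$$\iota(K)=K+g .$$

(a) The last inequality is $g\le K-1$.

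For the middle one, describe a regular process by the $K+2$ numbers
$$x_1+x_2,\qquad \log|x_1-x_2|,\qquad \log(q_{12}q_{21}),$$
together with the unit vector $(x_1-x_2)/|x_1-x_2|$ and the number $\log(q_{12}/q_{21})$. Relabelling fixes the first group and changes the signs of the last two. So $\mathcal M$ is the total space of $\xi\oplus\varepsilon^{K+2}$ over $\mathbb{RP}^{K-1}$.

Embed $\mathbb{RP}^{K-1}$ in $\mathbb R^{2K+2+g}$. Its normal bundle and $\xi\oplus\varepsilon^{K+2}\oplus\psi$ are both stable inverses of $K\xi$, and both have rank $K+3+g>K-1$. They are therefore isomorphic. A tubular neighbourhood then contains an embedded copy of $\mathcal M$, and Lemma 3 gives $c\le g$.

For the first inequality, take $f$ from Lemma 5 and $\tau=f^*T\mathcal M$. In $H^*(\mathbb{RP}^{K-1};\mathbb F_2)=\mathbb F_2[t]/(t^K)$,
$$\bar w(\tau)=(1+t)^{-(K+1)}=(1+t)^{K^+-K-1}.$$
The top term is nonzero, because $K^+-K-1\le K-1$. Lemma 4(a) gives $c\ge K^+-K-1$.

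(b) If $K\le9$, then $a_K$ divides $K^+$. By (T2), $(K^+-K-1)\xi$ is a stable inverse of $(K+1)\xi$, so $g\le K^+-K-1$. If $K$ is a power of two, then $g\le K-1=K^+-K-1$. In both cases the bounds in (a) meet.

(c) The case $K=32$ is contained in (b). Lemma 4(b), applied with $\max(c,\lceil K/2\rceil)$ in place of $c$, gives $g\le\max(c,\lceil K/2\rceil)$. So it suffices to show that $g>\lceil K/2\rceil$ for $K\ge33$.

Since $\mathbb{RP}^{K-1}$ immerses in $\mathbb R^{K+g}$, (T4) gives
$$K+g>4\ell-2\alpha(\ell)\qquad\text{whenever}\quad 2(\ell+\alpha(\ell)-1)\le K-1. \tag{8}$$
The following choices give $g>\lceil K/2\rceil$ for $33\le K\le 84$.

| $\ell$ | 16 | 18 | 20 | 24 | 28 | 32 |
|---|---|---|---|---|---|---|
| range of $K$ | 33–41 | 39–45 | 43–50 | 51–61 | 61–70 | 65–84 |

For any $K\ge32$, let $b=\lfloor\log_2K\rfloor$ and $\ell=\lfloor(K-1)/2\rfloor-b+1$. Then $1\le\ell<2^b$, so $\alpha(\ell)\le b$ and (8) applies. Since $\ell\ge K/2-b$, it yields
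$$g>K-6b. \tag{9}$$
For $K\ge72$ the right-hand side is at least $\lceil K/2\rceil$. This proves (c).

(d) For $K\ge32$, combine (c) and (9). For $K<32$, use $N(2,K)\ge2K+2$ and $K-2\le6\log_2K$. ∎

### 3.4. An arbitrary number of states

We can now list all cases in which as many moments as parameters are enough.

**Theorem 3.** *Let $m\ge2$. Then $N(m,K)=m(m+K-1)$ if and only if $K=1$ or $(m,K)\in\{(2,3),(2,7)\}$. In all other cases $N(m,K)$ is larger.*

*Proof.* Lemma 4(a) gives $N(m,K)\ge d$. If $K=1$, ordering the states by their rates identifies $\mathcal M$ with an open subset of $\mathbb R^d$, and Lemma 3 gives equality. Theorem 2(b) gives $N(2,3)=8$ and $N(2,7)=16$.

Conversely, let $K\ge2$ and $N(m,K)=d$. Lemmas 4(c) and 5, with (T2), show that
$$a_K\ \text{ divides }\ K+2m-3. \tag{10}$$
For $m=2$ this leaves $K\in\{3,7\}$, and for $m=3$ it leaves $K=5$. It remains to exclude $m\ge4$ and $(m,K)=(3,5)$.

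*The case $m\ge4$.* Since $a_K$ is even, (10) forces $K$ to be odd. Hence $K\ge3$, and $4$ divides $K+2m-3$.

Let two pairs of states revolve independently. For $u,u'\in S^2\subset\mathbb R^K$ put
$$x_1=u,\qquad x_2=-u,\qquad x_3=y+u',\qquad x_4=y-u',$$
where $y$ is fixed and $|y|=3$. Fix the other $x_i$ at distinct distant points, and let all $q_{ij}=1$ for $i\ne j$. This defines $f:\mathbb{RP}^2\times\mathbb{RP}^2\to\mathcal M$.

The group generated by the two exchanges has exactly two free orbits on the coordinates. They consist of the eight rates between $\{1,2\}$ and $\{3,4\}$. Every other coordinate is fixed by at least one of the exchanges. With the count in Lemma 5, this shows that $\tau=f^*T\mathcal M$ is stably
$$n\,\xi_1\oplus n\,\xi_2\oplus2(\xi_1\otimes\xi_2),\qquad n=K+2m-5\equiv2\pmod4,$$
where $\xi_1,\xi_2$ are the tautological bundles of the factors. In $\mathbb F_2[t_1,t_2]/(t_1^3,t_2^3)$ we get
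$$w(\tau)=(1+t_1^2)(1+t_2^2)(1+t_1^2+t_2^2)=1+t_1^2t_2^2\neq1 .$$
This contradicts Lemma 4(a).

*The case $(m,K)=(3,5)$.* Here $\Theta$ is the complement in $\mathbb R^{21}$ of three linear subspaces of codimension 5, so it is 3-connected. Let $\mathbb Z_3$ permute the states cyclically, and let $Y$ be the 4-skeleton of the lens space $S^\infty/\mathbb Z_3$. The threefold cover of $Y$ is a free $\mathbb Z_3$-complex of dimension 4, so it maps equivariantly to $\Theta$. This gives $f:Y\to\mathcal M$.

The group permutes the 21 coordinates freely. Hence $\tau=f^*T\mathcal M\cong7\chi\oplus\varepsilon^7$, where $\chi$ is the complex line bundle of a nontrivial character of $\mathbb Z_3$. Let $z$ be the first Chern class of $\chi$ modulo 3. Its square is nonzero on $S^\infty/\mathbb Z_3$, and therefore on the 4-skeleton $Y$.

The Steenrod operation $\mathcal P^1$ sends the mod 3 Thom class of $\chi$ to its cube, which is $z^2$ times that class. By the Cartan formula, the Thom class $U$ of $\tau$ satisfies
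$$\mathcal P^1U=7z^2U\ne0 .$$
If $S(\tau)$ were fibre homotopy trivial, $U$ would be pulled back from a sphere, and $\mathcal P^1U$ would vanish. This contradicts Lemma 4(c). ∎

When batches have size one or two, the number of additional moments can be found for every $m$. Put $s=m-\alpha(m)$ and $X=\operatorname{Conf}_m(\mathbb R^2)/S_m$. Let $\zeta$ be the bundle over $X$ associated with the permutation representation $\mathbb R^m$.

Passing from roots to coefficients of a monic polynomial identifies $X$ with an open subset of $\mathbb C^m$. So $\zeta\oplus\zeta\cong TX$ is trivial, and $\bar w(\zeta)=w(\zeta)$. Two further results are needed.

**(T5)** (Fox and Neuwirth, 1962; Fuks, 1970; Cohen and Handel, 1978.) The space $X$ is homotopy equivalent to a finite complex of dimension $m-1$. Moreover $H^j(X;\mathbb F_2)=0$ for $j>s$, and $w_s(\zeta)\ne0$.

**(T6)** (Crabb and James, 1998, Part II, Section 4.) A bundle $\beta$ of rank $n$ over a finite complex $Z$ has an Euler class in the zeroth stable cohomotopy group of the Thom spectrum $Z^{-\beta}$. This class is natural, and multiplicative under direct sums. If it vanishes and $\dim Z<2(n-1)$, then $\beta$ has a nowhere zero section.

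**Theorem 4.** *If $m\ge2$ and $K$ is even, then*
$$N(m,K)\ge m(m+K-1)+m-\alpha(m).$$
*Equality holds for $K=2$, that is, $N(m,2)=m^2+2m-\alpha(m)$.*

*Proof.* Let $Y\to X$ be a homotopy equivalence from the complex in (T5). Map $X$ to $\mathcal M$ by including $\mathbb R^2$ in $\mathbb R^K$ and setting $q_{ij}=1$ for $i\ne j$. The batch rates form $K$ copies of the permutation representation. The switching rates form the off-diagonal part of its tensor square. Hence the pullback $\tau$ of $T\mathcal M$ satisfies
$$\tau\oplus\zeta\cong K\zeta\oplus(\zeta\otimes\zeta).$$

Since $w(\zeta)^2=1$, we have $w_i(\zeta)^2=0$ for $i\ge1$, and $w(K\zeta)=1$ for even $K$. In terms of formal roots $t_i$ of $\zeta$,
$$w(\zeta\otimes\zeta)=\Big(\prod_{i<j}(1+t_i+t_j)\Big)^2 .$$
This is the square of a polynomial in the $w_i(\zeta)$ with constant term 1, so it equals 1. Therefore $\bar w(\tau)=w(\zeta)$. The lower bound follows from (T5) and Lemma 4(a).

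Now let $K=2$. Then $\mathcal M$ is the total space of a bundle $\mathcal E$ of rank $r=m(m-1)$ over $X$. It suffices to show that $\mathcal E$ is a subbundle of $\varepsilon^{r+s}$. Indeed, $\mathcal M$ then embeds smoothly in $X\times\mathbb R^{r+s}\subset\mathbb R^{d+s}$, and Lemma 3 applies. We may work over $Y$.

If $m=3$, then $s=1$. The bundle $\mathcal E\oplus\det\mathcal E$ is orientable, has rank 7, and has $w_2=0$ by (T5). Over a 2-complex it is therefore trivial, as required.

If $m\ne3$, then $\alpha(m)\le m/2$, so $\dim Y<2s$. Put $n=r+s$. By (T1), we need a map $S(\mathcal E)\to S^{n-1}$ that is odd on fibres. Equivalently, we need a nowhere zero section of $n\xi$ over the projective bundle $Z$ of $\mathcal E$. Since $\dim Z=m+r-2<2(n-1)$, it suffices by (T6) to show that the Euler class of $n\xi$ vanishes. We show that its order is both odd and a power of two.

By (T5) and the projective bundle formula, $H^j(Z;\mathbb F_2)=0$ for $j\ge n$. So $Z^{-n\xi}$ has no mod 2 cohomology in degrees $j\ge0$. By the coefficient exact sequences, its cohomology in those degrees is finite of odd order for every finitely generated coefficient group. The Atiyah–Hirzebruch spectral sequence then shows that its zeroth stable cohomotopy group is finite of odd order.

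On the other hand, $\xi$ is pulled back from a projective space $\mathbb{RP}^\ell$ with $\ell$ odd. All integral homology groups of $(\mathbb{RP}^\ell)^{-\xi}$ are finite 2-groups, and hence so are its stable cohomotopy groups. By naturality, a power of two annihilates the Euler class of $\xi$. By multiplicativity, it also annihilates that of $n\xi$. The latter class is therefore zero. ∎

## 4. Consequences for inference

Tables 1 and 2 give the values from Theorems 2 and 4. The numerical examples of Yera et al. (2019b) use the $BMMPP_2(2)$ and the $BMMPP_2(4)$. These need 7 and 13 moments rather than 6 and 10, and the list (4) attains both values.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| parameters | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 |
| $N(2,K)$ | 4 | 7 | 8 | 13 | 14 | 15 | 16 | 25 | 26 |

*Table 1: Two states.*

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
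|---|---|---|---|---|---|---|---|
| parameters | 6 | 12 | 20 | 30 | 42 | 56 | 72 |
| $N(m,2)$ | 7 | 13 | 23 | 33 | 46 | 60 | 79 |

*Table 2: Batches of size one or two.*

For any list of fewer than $N(m,K)$ moments, there are two regular processes with different laws and the same values of those moments. A matching criterion built on the list cannot tell them apart, however long the trace is.

**Remark 2.** Lemma 4 uses only continuity. All our lower bounds therefore apply to correlation coefficients, Laplace transforms, counting probabilities, and any other descriptors of the law that are continuous in the rates. The upper bounds in Theorems 2–4 come from embeddings of the whole of $\mathcal M$. So these theorems also hold for the least number of continuous descriptors that characterize all regular processes at once.

**Remark 3.** The processes that get confused need not be extreme or close to each other. The lower bounds of Theorem 2 use only the vector (7) along the family of Lemma 5, and there one may take $\delta=1/2$. Any list shorter than these bounds thus takes equal values at two regular processes that have all their rates in $[1/5,5]$ and lie at distance 1 in logarithmic coordinates. Relabelling one of them only increases that distance.

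**Remark 4.** For even $K$, the singularity in Remark 1 has an elementary explanation. Exchanging two states swaps $K+2m-3$ pairs of coordinates, which is an odd number. The Jacobian determinant of any list of $d$ moments therefore changes sign under the exchange. It must vanish somewhere on every path in $\Theta$ from a process to its relabelled copy.

## 5. Conclusions

On regular processes with $K\ge2$, as many moments as parameters can characterize the $BMMPP_m(K)$ only when $m=2$ and $K$ is 3 or 7. For two states, the list (4) determines every law. It is optimal when $K$ is a power of two, and always within $6\log_2K+1$ of optimal. For $K=2$ the excess over the number of parameters is exactly $m-\alpha(m)$.

Three questions are left open. First, we have not proved the formula $N(2,K)=K+2+\iota(K)$ for $10\le K\le31$, $K\neq16$. It does hold for every $K$ if the list is also required to have a Jacobian of full rank, since the differential then embeds the tangent bundle in a trivial bundle. Second, we have only bounds for $N(m,K)$ when $m\ge3$ and $K\ge3$. Third, the lists supplied by Lemma 3 are not explicit and depend on the compact set. In particular, we do not know whether one fixed list of 8 moments determines the law of every $BMMPP_2(3)$, or one of 16 moments that of every $BMMPP_2(7)$.
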